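# Likelihood ratio tests of non-linear hypotheses when the information grows at different rates

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We determine the least favourable limiting distribution of the log likelihood ratio statistic for a non-linear hypothesis, when the eigenvalues of the Fisher information may increase at unrelated rates. The question comes from Skovgaard (1990, Chapter 4, Section 4). It is shown there that, in a sequence of analytic models with index tending to zero, every linear hypothesis gives the chi-squared limit of Wilks (1938). For a non-linear hypothesis the argument fails even if all eigenvalues tend to infinity, and the result is recovered by requiring their ratios to be bounded. That requirement excludes a model as simple as a straight line regression on time.

The answer involves whole and half degrees of freedom. For $c>0$ and integers $d\ge1$ put

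$$
G_d(c)=\mathrm P\{\chi^2_d>c\},\qquad G_{d-1/2}(c)=\tfrac12\{G_{d-1}(c)+G_d(c)\},\tag{1.1}
$$

with $G_0=0$. Consider a smooth hypothesis imposing $r$ restrictions. Let $k$ be the largest number of positive eigenvalues of its second fundamental form in any normal direction. Call an eigenvalue of the information *slow* if its square, divided by the largest eigenvalue, does not tend to infinity. Suppose that at most $j$ eigenvalues are slow, and let $m=\min\{j,k\}$. If $m=0$, the statistic $W_n$ has the usual $\chi^2_r$ limit. If $m\ge1$, we prove in Theorem 5.1 that

$$
\limsup_{n\to\infty}\mathrm P\{W_n>c\}\le G_{r+m-1/2}(c),\tag{1.2}
$$

and that this bound is attained for every hypothesis. Thus the worst case depends only on the signs of the curvatures.

Behind (1.2) lies a non-asymptotic result which requires no smoothness. In Section 3 we attach to every closed set $M$ a whole or half number $\delta(M)$. We show that $G_{\delta(M)}$ bounds the null distribution of the likelihood ratio statistic for the hypothesis that a normal mean lies in $M$, whatever the variance matrix. The bound is exact when $\delta(M)$ is a half number, and it is always within half a degree of freedom of being exact. In Section 4 we compute $\delta(M)$ for smooth hypotheses by Morse theory. Section 2 contains the setup, and Sections 6 and 7 contain examples. The first example also shows that the absence of slow eigenvalues is necessary if the chi-squared limit is to hold uniformly for every compact smooth hypothesis.

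The classical theory for general hypotheses, from Chernoff (1954) to Drton (2009), uses a single rate and replaces the hypothesis by its tangent cone, which is linear for a smooth hypothesis. The mixtures in (1.1) are known from Perlman (1969) and Kodde and Palm (1986) as least favourable distributions for convex cones. For curved hypotheses the closest work is that of Andrews and Mikusheva (2016), who bound the null distribution in terms of the maximal curvature in the information metric. That curvature may diverge in our setting, and their basic bound then tends to the chi-squared distribution of the full parameter dimension. Bei and Navjeevan (2026) give conditions under which the usual critical value remains valid for quadratic hypotheses. The method of Section 3 builds on an idea of Klartag (2018), as explained there.

## 2 Sequences of models and hypotheses

This section fixes the notation and reduces the problem to one about distances from a normal vector.

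Each parameter space is a subset of $V=\mathbf R^p$, with Euclidean norm $|\cdot|$. In the $n$th model, $\ell_n$ is the log-likelihood function, the true parameter $\beta_n$ is an interior point, and $I_n$ is the Fisher information at $\beta_n$. We write $\|v\|_n=|I_n^{1/2}v|$. The eigenvalues of $I_n$ are $e_1\le\dots\le e_p$, their dependence on $n$ being suppressed. Allowing $\beta_n$ to vary makes the results locally uniform.

For the definitions of an analytic model and of its index $\lambda_n$ at $\beta_n$ we refer to Skovgaard (1990, Chapter 2). The index bounds the standardized cumulants of the log-likelihood derivatives, and it vanishes for a linear normal model with known variance. Only the consequences (2.1) and (2.2) below enter the general theory.

**Conditions 2.1.**

*(A) The information $I_n$ is positive definite. The $n$th model is analytic in a neighbourhood $U_n$ of $\beta_n$ which, for any fixed $a$, contains the ball $\|\beta-\beta_n\|_n\le a$ when $n$ is large.*

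*(B) $\lambda_n\to0$.*

*(C) $e_1\to\infty$.*

*(D$_j$) $e_{j+1}^2/e_p\to\infty$, where $j$ is a given integer with $0\le j\le p-1$.*

Condition (D$_j$) says that at most $j$ eigenvalues are slow. Since (C) implies (D$_{p-1}$), the choice $j=p-1$ leaves the rates unrestricted.

Put $\rho_n=2e\sqrt p\,\lambda_n$ and $B_n=\{\beta\in U_n:\rho_n\|\beta-\beta_n\|_n\le\frac14\}$. Throughout, $Z$ denotes a standard normal vector of the appropriate dimension. Under (A) and (B),

$$
Z_n=I_n^{-1/2}D\ell_n(\beta_n)\to Z\quad\text{in distribution},\tag{2.1}
$$

and there is a tight sequence of random variables $\zeta_n\ge|Z_n|$ such that, for $\beta_n+v\in B_n$,

$$
\Big|\ell_n(\beta_n+v)-\ell_n(\beta_n)-\langle Z_n,I_n^{1/2}v\rangle+\tfrac12\|v\|_n^2\Big|
\le\tfrac43\rho_n\|v\|_n^2(\zeta_n+\|v\|_n).\tag{2.2}
$$

These facts are Lemmas 2.4 and 3.1 and formulas (3.7)–(3.9) of Skovgaard (1990, Chapter 4), after a translation of each parameter space.

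A *hypothesis* is a closed set $M\subseteq V$, assumed to contain $\beta_n$. The local log likelihood ratio statistic is

$$
W_n=2\Big\{\sup_{B_n}\ell_n-\sup_{B_n\cap M}\ell_n\Big\}.\tag{2.3}
$$

For a non-empty closed subset $L$ of a Euclidean space, let

$$
\pi(L;c)=\mathrm P\{\operatorname{dist}(Z,L)^2>c\}.
$$

Two sequences of closed sets containing the origin will be called *equivalent* if, for each fixed $a$, the points of either set with norm at most $a$ are uniformly within a distance $o(1)$ of the other set.

**Lemma 2.2.** *Assume (A) and (B), and let $L_n$ be equivalent to $I_n^{1/2}(M-\beta_n)$. Then, for $0<\epsilon<c$,*

$$
\pi(L_n;c+\epsilon)-o(1)\le\mathrm P\{W_n>c\}\le\pi(L_n;c-\epsilon)+o(1).\tag{2.4}
$$

**Proof.** With $s=\|v\|_n$, the bound (2.2) gives

$$
\ell_n(\beta_n+v)-\ell_n(\beta_n)\le\tfrac43\zeta_ns-\tfrac16s^2
$$

on $B_n$. Both suprema in (2.3) may therefore be restricted to $s\le8\zeta_n$. The same is true of the suprema, over $V$ and over $M$, of the quadratic approximation in (2.2). With probability tending to one this ball lies in $B_n$, and on it the error in (2.2) is $O(\rho_n\zeta_n^3)=o_p(1)$. Completing the square, we obtain

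$$
W_n=\operatorname{dist}\big(Z_n,I_n^{1/2}(M-\beta_n)\big)^2+o_p(1).
$$

In a set containing the origin, a point nearest to $z$ has norm at most $2|z|$. Hence the set may be replaced by $L_n$. Finally, realize the convergence (2.1) almost surely. Since $\operatorname{dist}(z,L_n)$ has Lipschitz constant one and is at most $|z|$, replacing $Z_n$ by $Z$ changes the squared distance by $o_p(1)$. ∎

When $\ell_n$ is concave, the first step of the proof also shows that $W_n$ equals the global log likelihood ratio statistic with probability tending to one. Our lower bounds will come from the following observation.

**Lemma 2.3.** *Let $L_n$ and $L$ be non-empty closed sets, and suppose that every limit point of every sequence $x_n\in L_n$ belongs to $L$. Then $\liminf\pi(L_n;c)\ge\pi(L;c)$.*

**Proof.** Taking convergent subsequences of nearest points, we see that $\liminf\operatorname{dist}(z,L_n)\ge\operatorname{dist}(z,L)$ for each $z$. Apply Fatou's lemma. ∎

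## 3 The degrees of freedom of a closed hypothesis

Here we consider one observation from $N(\mu,\Sigma)$, with $\Sigma$ known and positive definite, and the hypothesis $\mu\in M$. The log likelihood ratio statistic is the squared Mahalanobis distance to $M$. The least favourable probability that it exceeds $c$ is

$$
\alpha(M;c)=\sup\big\{\pi(A(M-\mu);c):\ \mu\in M,\ A\text{ linear and invertible}\big\}.\tag{3.1}
$$

**Definition 3.1.** *A flat is an affine subspace of $V$. A half-flat is a closed half-space of a flat of dimension $d\ge1$, and it is assigned the dimension $d-\frac12$. For a non-empty closed set $M$, the number $\delta(M)$ is the largest dimension of a flat or half-flat $S$ such that $M\cap S$ has a non-empty bounded connected component.*

Both $\alpha$ and $\delta$ are unchanged by invertible affine mappings. They are connected through the heat equation. At a least favourable mean and variance, the rejection probability must be convex in the mean along every direction in which some variance is left, since otherwise it would pay to remove that variance. But the rejection probability is also maximal over $M$ at this mean, so $M$ must bend away from a half-flat formed by those directions. The definition of $\delta(M)$ then limits their number. The next lemma makes this precise.

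**Lemma 3.2.** *Let $d\ge\delta(M)$ be an integer, let $f$ be bounded and uniformly continuous on $V$, and put $u(\mu,\Gamma)=\mathrm Ef(\mu+\Gamma^{1/2}Z)$. Then, for $\mu_0\in M$,*

$$
u(\mu_0,\mathrm{Id})\le\sup\{u(\mu,\Gamma):\ \mu\in M,\ 0\le\Gamma\le\mathrm{Id},\ \operatorname{rank}\Gamma\le d\}.\tag{3.2}
$$

**Proof.** By uniform approximation we may assume that $f$ has bounded derivatives of all orders. For $\epsilon>0$, the continuous function

$$
\Phi(\mu,\Gamma)=u(\mu,\Gamma)-\epsilon|\mu-\mu_0|^2-2\epsilon\operatorname{tr}\Gamma
$$

attains its maximum over $M\times\{0\le\Gamma\le\mathrm{Id}\}$. Let $(\mu,\Gamma)$ be a maximizer, and let $E$ be the range of $\Gamma$. We claim that $\dim E\le d$, and may suppose that $E\neq\{0\}$.

For a unit vector $v\in E$, the matrix $\Gamma-tvv^T$ is admissible for small $t\ge0$. The heat equation gives

$$
0\ge\frac{d}{dt}\Phi(\mu,\Gamma-tvv^T)\Big|_{t=0}=-\tfrac12D_\mu^2u(v,v)+2\epsilon .
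$$

Thus $D_\mu^2\Phi(v,v)\ge2\epsilon$. Choose a closed half-space $E_+$ of $E$, with the origin on its boundary, on which the linear form $D_\mu\Phi$ is non-negative. By Taylor's formula,

$$
\Phi(\mu+v,\Gamma)>\Phi(\mu,\Gamma)
$$

for all sufficiently small non-zero $v\in E_+$. None of these points $\mu+v$ can belong to $M$. Hence $\mu$ is isolated in $M\cap(\mu+E_+)$, so that $\dim E-\frac12\le\delta(M)\le d$. This proves the claim.

Finally,

$$
u(\mu_0,\mathrm{Id})-2\epsilon p=\Phi(\mu_0,\mathrm{Id})\le\Phi(\mu,\Gamma)\le u(\mu,\Gamma),
$$

and (3.2) follows as $\epsilon\to0$. ∎

The half degree of freedom comes from a comparison with a half-line. For a half-line $\Lambda$ starting at the origin of $\mathbf R^d$, conditioning on the sign of the coordinate along $\Lambda$ gives $\pi(\Lambda;c)=G_{d-1/2}(c)$.

**Lemma 3.3.** *If a closed set $L\subseteq\mathbf R^d$ contains a point of every norm $t\ge0$, then $\pi(L;c)\le G_{d-1/2}(c)$.*

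**Proof.** Condition on $|Z|=s$. If $s^2\le c$, the squared distances to $L$ and to $\Lambda$ are both at most $c$. Otherwise put $t=(s^2-c)^{1/2}$ and choose a unit vector $w$ with $tw\in L$. For $|z|=s$,

$$
|z-tw|^2\le c\iff\langle z,w\rangle\ge t.
$$

The right hand side is also the condition that $z$ be within $\sqrt c$ of the half-line generated by $w$. Its conditional probability does not depend on $w$. Thus the conditional probability of being within $\sqrt c$ of $L$ is at least that for $\Lambda$. ∎

For the lower bound, and again in Section 4, we need to touch the hypothesis from the outside by a sphere.

**Lemma 3.4.** *Let $S$ be a flat or half-flat spanning a flat $F$ of positive dimension, and let $K$ be a bounded component of $M\cap S$. Any neighbourhood of $K$ contains the closure of a bounded open set $U\supseteq K$ with $M\cap S\cap\partial U=\emptyset$. Moreover, there is a point $x_*\in F$ such that the maximum of $|x-x_*|$ over $M\cap F\cap\overline U$ is positive and is not attained on $\partial U$.*

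**Proof.** A compact component of a locally compact Hausdorff space has arbitrarily small compact open neighbourhoods (Šura-Bura's theorem). Take such a neighbourhood $K'$ of $K$ in $M\cap S$. It has positive distance from the rest of $M\cap S$, so a small open neighbourhood $U$ of $K'$ in $V$ has the first property.

If $S=F$, any $x_*\in F\setminus\overline U$ will do. Otherwise write $S=\{x\in F:\langle x-x_0,w\rangle\ge0\}$, with $x_0\in F$ and $w$ a unit vector parallel to $F$. For $x_*=x_0-tw$,

$$
|x-x_*|^2=t^2+2t\langle x-x_0,w\rangle+|x-x_0|^2 .
$$

This is at least $t^2$ on $K$. On the compact set $M\cap F\cap\partial U$ the inner product is negative, so the expression is less than $t^2$ there when $t$ is large. ∎

**Theorem 3.5.** *Let $M\neq V$ be a non-empty closed set, let $\delta=\delta(M)$, and let $d$ be the smallest integer with $d\ge\delta$. For every $c>0$,*

$$
G_{d-1/2}(c)\le\alpha(M;c)\le G_\delta(c).\tag{3.3}
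$$

*In particular, $\alpha(M;c)=G_\delta(c)$ if $\delta$ is not an integer. The same equality holds if $\delta$ is an integer and some flat of dimension $\delta$ meets $M$ in a non-empty bounded set, or in a set with an isolated point.*

**Proof.** A half-line from a point of $M$ through a point outside $M$ shows that $\delta\ge\frac12$. Thus $1\le d\le p$.

For the upper bound, affine invariance allows us to take $A=\mathrm{Id}$ in (3.1). Fix $0<c'<c$ and a Lipschitz function $g$ with

$$
1_{\{t^2>c\}}\le g(t)\le1_{\{t^2>c'\}}.
$$

Apply Lemma 3.2 to $f(x)=g(\operatorname{dist}(x,M))$. It remains to bound $\mathrm Ef(\mu+JZ)$, where $\mu\in M$, the vector $Z$ is $d$-dimensional, and $J$ is a $p\times d$ matrix of operator norm at most one. By continuity we may assume that $J$ has rank $d$.

The closed set $L=\{y\in\mathbf R^d:\mu+Jy\in M\}$ contains the origin, and

$$
\operatorname{dist}(\mu+Jz,M)\le\operatorname{dist}(z,L).
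$$

Hence $\mathrm Ef(\mu+JZ)\le\pi(L;c')\le G_d(c')$. Now $L$ is an affine image of the intersection of $M$ with a flat of dimension $d$. If $\delta=d-\frac12$, its component through the origin is therefore unbounded and contains points of every norm. Lemma 3.3 then improves the bound to $G_{d-1/2}(c')$. Letting $c'$ increase to $c$ proves the upper bound.

For the lower bounds we first show that, for any flat $F$ meeting $M$,

$$
\alpha(M;c)\ge\alpha(M\cap F;c),\tag{3.4}
$$

where the right hand side is computed within $F$. Place the origin at any point of $M\cap F$, and let $A$ be an invertible linear mapping of $F$. Extend it to $A_n$ by multiplication by $n$ on $F^\perp$. Since $M$ is closed, all limit points of the sets $A_nM$ lie in $A(M\cap F)+F^\perp$. Lemma 2.3 gives (3.4).

Apply Lemma 3.4 to a flat or half-flat of dimension $\delta$ as in Definition 3.1. The flat $F$ then has dimension $d$. Choose orthonormal coordinates $(x_1,x')$ in $F$, with the origin at a maximizer from that lemma and the first axis pointing towards $x_*$. Near the origin, $M\cap F$ satisfies $|x'|^2\le bx_1$ for some $b>0$. In the coordinates $(X_1,X')=(n^3x_1,nx')$ this reads

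$$
n|X'|^2\le bX_1.
$$

Bounded sequences in the new coordinates come from points tending to the origin, so all limit points lie on the half-line $X'=0$, $X_1\ge0$. Lemma 2.3 and (3.4) give the lower bound in (3.3).

In the last two cases of the theorem, multiply the section by $1/n$ if it is bounded, or by $n$ about the isolated point. The origin is then the only limit point, and the lower bound becomes $G_d(c)$. ∎

Notice how the familiar cases appear. A flat of codimension $r$ has $\delta=r$. A compact hypothesis has $\delta=p$. An unbounded closed convex cone containing no line has $\delta=p-\frac12$, which gives the bound of Perlman (1969) and Kodde and Palm (1986).

The gap in (3.3) cannot be closed for all closed sets. For $M=[0,1]\cup[2,\infty)$ in $\mathbf R$ we have $\delta=1$. Taking $\mu=0$ and a small variance shows that $\alpha>G_{1/2}$. On the other hand, up to reflection, every standardized version of $M$ contains $[0,\frac12]$ or $\{0\}\cup[2,\infty)$, so that $\alpha<G_1$.

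The idea of replacing a normal distribution by singular normal distributions centred on the set is due to Klartag (2018). He carried it out for zero sets of holomorphic mappings, using the stochastic localization of Eldan (2013), and his Remark 3.5 describes the difficulty of extending the construction to real submanifolds. Lemma 3.2 uses a penalized maximum principle instead, of the kind common in the theory of parabolic equations, and it needs neither a complex structure nor smoothness. By the lower bound in (3.3), no smaller rank can work for all variance matrices.

## 4 Smooth hypotheses

We now express $\delta(M)$ in terms of second derivatives. Let $N\subseteq V$ be a smooth, meaning $C^\infty$, embedded manifold without boundary, of dimension $q\ge1$ and codimension $r=p-q\ge1$. Let $T$ be its tangent space at a point $\beta$, and let $\xi\perp T$. The second fundamental form in the direction $\xi$ is the quadratic form on $T$ given, in any local parametrization $\gamma$, by

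$$
Q_\xi(D\gamma\,w)=\langle\xi,D^2\gamma(w,w)\rangle .
$$

If $N$ is defined by $r$ equations with independent gradients, these forms are the linear combinations of the $r$ Hessians, restricted to $T$.

**Definition 4.1.** *The number $k(\beta)$ is the largest dimension of a subspace of $T$ on which some $Q_\xi$ is positive definite.*

Since $Q_{-\xi}=-Q_\xi$, we could equally have asked for negative definiteness. The function $k(\beta)$ is affinely invariant and lower semi-continuous. It vanishes on a connected manifold exactly when that manifold is an open part of a flat.

Two elementary facts will be used. First, if $\phi$ is smooth near $\beta$ and its restriction to $N$ has a critical point at $\beta$, the Hessian of the restriction is

$$
D^2\phi|_T+Q_{\nabla\phi}.\tag{4.1}
$$

Secondly, let $1\le m\le k(\beta)$. Choose orthonormal coordinates

$$
(x,y,z,z')\in\mathbf R^m\times\mathbf R^{q-m}\times\mathbf R\times\mathbf R^{r-1}
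$$

centred at $\beta$, such that $(x,y)$ are tangential and the second fundamental form in the $z$-direction is positive definite on the $x$-space. By Taylor's formula there are $a,b>0$ such that, on $N$ near $\beta$,

$$
z\ge a|x|^2-b|y|^2,\qquad|z'|\le b(|x|^2+|y|^2).\tag{4.2}
$$

For the rest of the section, $O$ is an open ball or the whole of $V$, the manifold $N$ is a relatively closed subset of $O$, and $k=\max_Nk(\beta)\ge1$. Homology is taken with coefficients modulo 2.

The main difficulty is to exclude bounded sections by flats of the critical dimension $r+k$. Curvature alone does not exclude them, as a circular cylinder shows. The next lemma shows that such a section forces $N$ to have non-trivial homology. The use of the second fundamental form to bound Morse indices follows Andreotti and Frankel (1959).

**Lemma 4.2.** *Let $F$ be a flat of dimension $r+k$. Suppose that $N\cap F$ has a non-empty, compact, relatively open subset $C$, along which $N$ and $F$ are transversal. Then $H_k(N)\neq0$.*

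**Proof.** The set $C$ is a compact $k$-dimensional manifold without boundary. Let $E$ be the subspace parallel to $F$. Fix $x_*\in F$, let $\beta_*$ be a point of $C$ farthest from $x_*$, and let $T$ be the tangent space of $N$ at $\beta_*$. With $\xi=\beta_*-x_*$ we have

$$
\langle\xi,\beta-\beta_*\rangle\le-\tfrac12|\beta-\beta_*|^2,\qquad\beta\in C.\tag{4.3}
$$

In particular, $\xi$ is orthogonal to the tangent space $T\cap E$ of $C$, so that $\xi\in T^\perp+E^\perp$. Subtracting a vector in $E^\perp$ does not affect (4.3), and we may therefore assume that $\xi\perp T$.

Choose a smooth function $\phi_0$ on $O$ with positive definite Hessian and with minimum value zero at $\beta_*$. If $O=V$, take $|\beta-\beta_*|^2$. If $O$ is a ball, take a function with positive definite Hessian which tends to infinity at the boundary, and subtract its affine approximation at $\beta_*$. On $N$ define

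$$
\phi(\beta)=\phi_0(\beta)+t\langle\xi,\beta-\beta_*\rangle .
$$

This function has compact sublevel sets and a critical point at $\beta_*$, where it vanishes. For large $t$, (4.3) gives

$$
\phi(\beta)\le-|\beta-\beta_*|^2,\qquad\beta\in C.\tag{4.4}
$$

Every second fundamental form of $N$ has at most $k$ negative eigenvalues. By (4.1), the Hessian of $\phi$ therefore has at least $q-k$ positive eigenvalues at every critical point. At $\beta_*$ it is also negative definite on $T\cap E$, by (4.4). Thus $\beta_*$ is a non-degenerate critical point of Morse index $k$.

The property of having at least $q-k$ positive eigenvalues at every critical point is open in the strong $C^2$ topology, and Morse functions are dense in this topology (Hirsch, 1976, Chapter 6, Section 1). Take a close Morse approximation and patch it with $\phi$ by a cut-off function near $\beta_*$. This creates no critical points in the transition region, since $\phi$ has none there. We may consequently assume that $\phi$ is a Morse function with compact sublevel sets and all Morse indices at most $k$, that it is unchanged near $\beta_*$, and that it is negative on $C\setminus\{\beta_*\}$.

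Put $N_0=\{\phi\le0\}$, which contains $C$. In Morse coordinates near $\beta_*$ we have $\phi=-|s|^2+|s'|^2$, with $s\in\mathbf R^k$. Within $N_0$, the coordinate $s$ vanishes only at $\beta_*$. Its restriction to $C$ is a local diffeomorphism at $\beta_*$, because the Hessian is negative definite on the tangent space of $C$. By excision we obtain mappings

$$
H_k(C)\to H_k(N_0)\to H_k(N_0,N_0\setminus\{\beta_*\})\to H_k(\mathbf R^k,\mathbf R^k\setminus\{0\}),
$$

whose composition sends the fundamental class of $C$ to the generator. Hence $C$ represents a non-zero class in $H_k(N_0)$.

The set $N_0$ is a deformation retract of $\{\phi\le\epsilon\}$ for small $\epsilon>0$. Each higher sublevel set is obtained from it, up to homotopy, by attaching cells whose dimensions are Morse indices (Milnor, 1963, Section 3). Attaching cells of dimension at most $k$ is injective on $H_k$. Thus $C$ bounds in no sublevel set. Since every chain has compact support, $C$ does not bound in $N$. ∎

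**Theorem 4.3.** *For the closed set $M=N\cup(V\setminus O)$, the number $\delta(M)$ is $r+k-\frac12$ or $r+k$. If $H_k(N)=0$, and in particular if $N$ is contractible, then*

$$
\delta(M)=r+k-\tfrac12,\qquad\alpha(M;c)=G_{r+k-1/2}(c).\tag{4.5}
$$

**Proof.** Use (4.2) with $m=k$ at a point where $k(\beta)=k$. That point is isolated in the intersection of $M$ with the half-flat $\{y=0,\ z\le0\}$. Hence $\delta(M)\ge r+k-\frac12$.

Suppose now that $S$ is a flat or half-flat of dimension at least $r+k$, and that $M\cap S$ has a bounded component $K$. Let $F$ be the flat spanned by $S$, and $E$ the parallel subspace. From a point of $S\setminus O$, the directions that remain in $S$ contain a closed half-space of $E$, and so do the directions that remain outside $O$. Since $\dim E\ge2$, these half-spaces have a non-zero vector in common. Such a point therefore lies in an unbounded component of $M\cap S$, and it follows that $K\subseteq O$.

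Take $U$ and $x_*$ from Lemma 3.4, with $\overline U\subseteq O$. Let $\beta_t$ maximize

$$
\phi_t(\beta)=|\beta-x_*|^2-t\operatorname{dist}(\beta,F)^2
$$

over the compact set $N\cap\overline U$. As $t\to\infty$, every limit point of $\beta_t$ lies in $F$ and maximizes $|\beta-x_*|$ over $N\cap F\cap\overline U$. Thus $\beta_t\in U$ for large $t$, and the Hessian (4.1) at $\beta_t$ is negative semi-definite.

Let $T$ be the tangent space at $\beta_t$. Since $D^2\phi_t$ is positive definite on $E$, the form $Q_{\nabla\phi_t}$ is negative definite on $T\cap E$. Therefore

$$
\dim E-r\le\dim(T\cap E)\le k .
$$

It follows that $S=F$, that $\dim F=r+k$, and that $T+E=V$. This proves the first assertion.

Let $P$ be the orthogonal projection onto $E^\perp$. Its restriction to $N$ is a submersion at $\beta_t$, and $P\beta_t$ tends to the point $P(F)$. That point lies outside the compact set $P(N\cap\partial U)$. Consequently $P(N\cap U)\setminus P(N\cap\partial U)$ contains a non-empty open subset of $E^\perp$. By Sard's theorem it contains a regular value $w$ of $P|_N$.

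The flat $P^{-1}(w)$ and the set $C=N\cap U\cap P^{-1}(w)$ satisfy the assumptions of Lemma 4.2, so that $H_k(N)\neq0$. If $H_k(N)=0$, no such $S$ exists, and (4.5) follows from Theorem 3.5. ∎

With $O=V$, the theorem gives the exact least favourable distribution for every hypothesis which specifies $r$ coordinates of a normal mean as a smooth, non-affine function of the others. The hypothesis need not contain any straight line. The version with a ball $O$ will be used to localize the result.

## 5 Asymptotic distribution of the test statistic

We return to the sequences of Section 2. Lemma 2.2 and Theorem 3.5 give at once

$$
\limsup_{n\to\infty}\mathrm P\{W_n>c\}\le G_{\delta(M)}(c)\tag{5.1}
$$

for every closed hypothesis and every sequence $\beta_n\in M$, under (A) and (B) alone. This covers singular hypotheses and models with bounded information. When the information tends to infinity and the hypothesis is smooth, there is a complete answer in local terms.

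Let $M$ be a smooth manifold of dimension $q\ge1$ and codimension $r\ge1$ near $\beta_0\in M$. Let $k$ be the largest value taken by $k(\beta)$ in arbitrarily small neighbourhoods of $\beta_0$. By lower semi-continuity, $k=k(\beta_0)$ for all $\beta_0$ in an open dense subset of the manifold.

**Theorem 5.1.** *Fix $0\le j\le p-1$ and put $m=\min\{j,k\}$. Consider sequences of models satisfying (A), (B), (C) and (D$_j$), with $\beta_n\in M$ and $\beta_n\to\beta_0$.*

*(1) If $m=0$, then $\mathrm P\{W_n>c\}\to G_r(c)$ for all $c>0$.*

*(2) If $m\ge1$, then for all $c>0$,*

$$
\limsup_{n\to\infty}\mathrm P\{W_n>c\}\le\tfrac12\mathrm P\{\chi^2_{r+m-1}>c\}+\tfrac12\mathrm P\{\chi^2_{r+m}>c\}.\tag{5.2}
$$

*(3) If $m\ge1$, there is such a sequence of log-linear Poisson models, with bounded covariates, for which $\mathrm P\{W_n>c\}$ converges to the right hand side of (5.2) for all $c>0$. If $k(\beta_0)\ge m$, it may be chosen with $\beta_n=\beta_0$.*

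**Proof.** Choose a ball $O$ centred at $\beta_0$, so small that $N=M\cap O$ is a contractible manifold on which the maximum of $k(\beta)$ is $k$. By (C), any closed set agreeing with $M$ in $O$ gives an equivalent sequence of standardized sets. If $k=0$, we may replace $M$ by a flat, and Lemma 2.2 gives the $\chi^2_r$ limit. If $k\ge1$, we replace $M$ by $N\cup(V\setminus O)$, and Theorem 4.3 with Lemma 2.2 gives the bound $G_{r+k-1/2}$. This proves (1) and (2) when $k\le j$.

Suppose next that $j<k$. We shall replace $M$ by a manifold which is linear in all but $j$ directions. Let $T_n$ be the tangent space at $\beta_n$. For large $n$, in a ball about $\beta_n$ of fixed radius, $M$ agrees with a graph

$$
\{\beta_n+w+\psi_n(w):w\in T_n\},\qquad\psi_n:T_n\to T_n^\perp .
$$

After multiplication by a cut-off function, $\psi_n$ is smooth on all of $T_n$, with second differential bounded by a constant $b$ independent of $n$.

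The span of the eigenvectors belonging to $e_{j+1},\dots,e_p$ meets $T_n$ in dimension at least $q-j$. Choose a subspace $T_n'$ of this intersection, of dimension $q-j$. Write $w=s+t$, with $t\in T_n'$ and $s\perp T_n'$, and define

$$
\tilde\psi_n(s+t)=\psi_n(s)+D\psi_n(s)t .
$$

Let $v$ be either $w+\psi_n(w)$ or $w+\tilde\psi_n(w)$. In both cases $t$ is the orthogonal projection of $v$ onto $T_n'$, and hence $|t|^2\le\|v\|_n^2/e_{j+1}$. Therefore

$$
\|\psi_n(w)-\tilde\psi_n(w)\|_n\le b\sqrt{e_p}\,|t|^2\le b\,\frac{\sqrt{e_p}}{e_{j+1}}\,\|v\|_n^2 .\tag{5.3}
$$

By (C) and (D$_j$), the standardized graph of $\tilde\psi_n$ is equivalent to $I_n^{1/2}(M-\beta_n)$.

This graph is a closed contractible manifold. Through each of its points it contains a flat of dimension $q-j$, along which all its second fundamental forms vanish. None of these forms can then be definite on a subspace of dimension greater than $j$. If $j=0$, the graph is a flat, and (1) follows. If $j\ge1$, either the graph is a flat or Theorem 4.3 applies, and in both cases its least favourable probability is at most $G_{r+j-1/2}$. Lemma 2.2 gives (2).

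For (3), assume first that $k(\beta_0)\ge m$, and use the coordinates of (4.2) at $\beta_n=\beta_0$. Let $a_1,\dots,a_p$ be the corresponding orthonormal basis. For each $i$, take $n_i$ independent Poisson counts with mean $\exp\langle a_i,\beta\rangle$. Let $n_i$ be the integer part of $n^{1/3}$ for the $x$-coordinates, of $n^{2/3}$ for the $z'$-coordinates, and of $n$ for the $y$- and $z$-coordinates.

The model is analytic on $V$, and its information is diagonal, with entries $n_i\exp\langle a_i,\beta_0\rangle$. Formula (10.7) of Skovgaard (1990, Chapter 4) gives $\lambda_n^2\le1/(4e_1)$. Since $e_{m+1}$ is at least of order $n^{2/3}$ and $m\le j$, all four conditions hold.

Consider a sequence of points of $M$ whose standardized coordinates are bounded. These points tend to $\beta_0$, and $y$ and $z$ are $O(n^{-1/2})$. From (4.2),

$$
|x|^2=O(n^{-1/2}),\qquad|z'|=O(n^{-1/2}),\qquad z\ge-O(n^{-1}).
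$$

The standardizing factors for $x$, $z'$ and $z$ are of orders $n^{1/6}$, $n^{1/3}$ and $n^{1/2}$. Every limit point of the standardized hypotheses therefore lies in

$$
L=\{x=0,\ z'=0,\ z\ge0\},
$$

for which $\pi(L;c)=G_{r+m-1/2}(c)$. Lemmas 2.2 and 2.3, together with (2), prove the stated convergence.

If $k(\beta_0)<m$, there are points arbitrarily close to $\beta_0$ with $k(\beta)\ge m$. Apply the construction at a sequence of such points and take a diagonal sequence of models. ∎

Notice the consequence for $j=p-1$: the chi-squared limit holds locally uniformly for all sequences satisfying (A), (B) and (C) if and only if the hypothesis agrees with a flat near $\beta_0$. Otherwise the smallest constant critical value which is asymptotically valid for all these sequences is that of $G_{r+k-1/2}$.

The number $k$ must be computed in a parametrization for which (A) and (B) hold. An analytic hypothesis can always be made linear locally by a reparametrization. Assertion (3) therefore shows that these two conditions need not survive a reparametrization, even when (C) holds.

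The sufficiency of (D$_0$) in assertion (1) corresponds to the fourth-root rate condition used by Antoine and Renault (2012) for minimum distance estimation. A bound with $r+j$ degrees of freedom is what one expects from optimizing only over the well determined parameters, as in Stock and Wright (2000) and in the refined bounds of Andrews and Mikusheva (2016). What Theorem 5.1 adds is the limitation by $k$, the removal of half a degree of freedom, and the fact that nothing further can be removed for any hypothesis.

## 6 Linear normal models and polynomial trends

The design in Theorem 5.1 (3) was adapted to the hypothesis. In the following example no such choice is needed, because the hypothesis contains an unfavourable point whatever the eigenvectors of the information may be.

Consider linear normal models with known variance and $p\ge2$, and the hypothesis $|\beta|=1$. Conditions (A) and (B) hold whenever the information is positive definite, and we have $r=1$ and $k=p-1$. The size of the test is

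$$
\alpha_n(c)=\sup_{|\beta|=1}\mathrm P_\beta\{W_n>c\}.
$$

**Corollary 6.1.** *Assume (C).*

*(1) We have $\alpha_n(c)\to G_1(c)$ for all $c>0$ if and only if $e_1^2/e_p\to\infty$.*

*(2) If $1\le j\le p-1$, $e_j^2/e_p\to0$ and $e_{j+1}^2/e_p\to\infty$, then $\alpha_n(c)\to G_{j+1/2}(c)$ for all $c>0$.*

**Proof.** The sphere is compact, so Theorem 5.1, applied along subsequences, gives the sufficiency in (1) and the upper bound in (2).

Take $\beta_n$ to be a unit eigenvector belonging to $e_p$. Use coordinates along the eigenvectors, centred at $\beta_n$, with the last axis pointing inwards. The sphere is then $|v|^2=2v_p$. In the standardized coordinates $X_i=\sqrt{e_i}\,v_i$ its points satisfy

$$
2X_p\ge\frac{\sqrt{e_p}}{e_j}\,(X_1^2+\dots+X_j^2).\tag{6.1}
$$

Under the assumptions of (2), all limit points have $X_1=\dots=X_j=0$ and $X_p\ge0$. Lemma 2.3 completes the proof of (2).

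If $e_1^2/e_p$ does not tend to infinity, use (6.1) with $j=1$. Along a subsequence the standardized sphere lies in $\{X_p\ge aX_1^2\}$ for some $a>0$. It suffices to show that the distance from a standard normal vector in the plane to this convex region has a heavier tail than $\chi_1$.

Parametrize the exterior of the region as $\gamma(s)+t\nu(s)$, where $\gamma(s)=(s,as^2)$, the vector $\nu(s)$ is the outer unit normal, and $t$ is the distance. Since $\langle\gamma(s),\nu(s)\rangle=O(s^2)$, the squared norm of this point is $t^2+O(1)$ for $|s|\le t^{-1/2}$ and large $t$. The Jacobian is there at least a positive constant times $t$. The density of the distance is thus at least a positive constant times $t^{1/2}e^{-t^2/2}$. For large $c$, the probability that the squared distance exceeds $c$ is therefore greater than $G_1(c)$. ∎

For a polynomial trend,

$$
\mathrm EY_i=[\beta]_1+[\beta]_2\,i+\dots+[\beta]_p\,i^{p-1},\qquad i=1,\dots,n,
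$$

the information, rescaled on both sides by the diagonal matrix with entries $n^{1/2-l}$, converges to a multiple of the Hilbert matrix. Hence $e_l$ is of order $n^{2l-1}$, and assertion (2) applies with $j=\lfloor p/2\rfloor$.

The nominal 5% test, with critical value 3.84, has limiting size 0.098 for a linear or quadratic trend, and 0.213 for a cubic or quartic trend. The correct critical values are 5.14 and 7.05.

## 7 Standardized rates in log-linear Poisson models

Our last example has curvatures of both signs, so that $k$ is only about half the number of parameters. Consider a log-linear Poisson model with $\beta=(\theta,\theta')\in\mathbf R^s\times\mathbf R^s$, where $s\ge2$ and the two parts describe two populations. A standardized rate is

$$
g(\theta)=\sum_lw_l\exp\langle a_l,\theta\rangle .
$$

Here the sum is finite, the weights are positive, the vectors $a_l$ span $\mathbf R^s$, and each has first coordinate one. The hypothesis is

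$$
h(\beta)=g(\theta)-g(\theta')=\tau .\tag{7.1}
$$

The gradient of $h$ does not vanish, so $r=1$. Its Hessian has $s$ positive and $s$ negative eigenvalues. Let $v_0$ be the vector which increases both intercepts by one. Then $Dh(v_0)=h$, and differentiation gives

$$
D^2h(v_0,\cdot)=Dh,\qquad D^2h(v_0,v_0)=\tau
$$

on the hypothesis. The tangent space is thus the orthogonal complement of $v_0$ with respect to the Hessian. If $\tau\ne0$, the restricted Hessian has $s$ eigenvalues of one sign and $s-1$ of the other. If $\tau=0$, it has $s-1$ of each sign and one zero eigenvalue. Hence $k=s$ in the first case and $k=s-1$ in the second.

For any sequence of designs satisfying (B) and (C) at a fixed point of (7.1), Theorem 5.1 now gives

$$
\limsup_{n\to\infty}\mathrm P\{W_n>c\}\le
\begin{cases}G_{s+1/2}(c),&\tau\neq0,\\ G_{s-1/2}(c),&\tau=0.\end{cases}
$$

The log-likelihood function is concave, so these bounds apply to the global likelihood ratio test. They should be compared with the $2s$ degrees of freedom obtained by projecting a confidence region for the whole parameter. By Theorem 5.1 (3), they cannot be improved without restricting the design.
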